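# Lagrange Multipliers for Super Efficiency Without a Bounded Base

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider convex vector programs that satisfy Slater's condition and take values in normed spaces with a nonzero ordering cone. We prove that a super efficient solution has a Lagrange multiplier of rank at most one whenever the decision set or the cone of active constraint functionals has finite dimension $d$. The ordering cone need not have a bounded base. The modulus of super efficiency grows by a factor of at most $d+1$, which is optimal when the direction of the multiplier is prescribed. Conversely, a normal ordering cone admits operator multipliers for all such programs, in all dimensions, if and only if it has a bounded base. Neither dimension condition can be weakened if the rule is to hold for all choices of the remaining data.

**Key words:** Super efficiency, convex vector optimization, Lagrange multiplier, bounded base, normal cone, Helly's theorem

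In [B-Z 1, Theorem 6], Borwein and Zhuang proved that a super efficient solution of a convex program remains super efficient when the constraint $g(x)\le_P 0$ is replaced by a term $T[g(x)]$ in the objective, for a suitable positive operator $T$. They assumed Slater's condition and a bounded base for the ordering cone. The second assumption excludes the usual cones of $c_0$, of $C[0,1]$, and of $\ell_p$ and $L_p[0,1]$ for $1<p\le\infty$.

Their theorem was extended to set-valued maps under successively weaker convexity assumptions in [R-W 1], [Mehra 1] and [X-Q 1]. As far as we know, all such extensions keep the bounded base. So does the version in [G-M 1, Theorem 1.1(iii)], where the multiplier is a convex process. Conditions of another kind, expressed through normal cones or coderivatives and not through a single operator, can be found in [Z-Y-T 1], [Huang 1] and [B-M 1].

In this paper we determine how far the bounded base is needed. For convex programs satisfying Slater's condition, Theorem 5 removes it when there are finitely many variables or finitely many active constraints. Theorem 9 shows that every normal cone without a bounded base carries an infinite dimensional linear program with no multiplier at all. Theorem 11 shows that the three sufficient conditions (bounded base, finitely many variables, finitely many active constraints) are together the exact requirement for multipliers of finite rank. We close with a saddle point theorem.

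We begin with the notation and the dual description of super efficiency. All spaces are real. Throughout, $Y$ is a normed space ordered by a convex pointed cone $S\ne\{0\}$, and $B$, $B^*$ are the closed unit balls of $Y$, $Y^*$. For a cone $K$ we write $K^+$ for the set of continuous functionals that are non-negative on $K$. In $Y^*$, the relation $\psi\ge\phi$ means $\psi-\phi\in S^+$.

**Definition 1** ([B-Z 2]): A point $y_0$ of $A\subset Y$ is *super efficient* if $\mathrm{cl}[\mathrm{cone}(A-y_0)]\cap(B-S)$ is bounded.

For a cone $K\supset S$, let the *modulus* $\mathrm{mod}(K)\in[1,\infty]$ be the least $M$ such that

$$\|y\|\le M\|y+k\|\quad\text{for all } y\in S,\ k\in K. \tag{1}$$

It does not change when $K$ is replaced by its closure. Writing $k=(y+k)-y$, we see that it differs by at most $1$ from the supremum of the norm on $\mathrm{cl}(K)\cap(B-S)$. Hence $y_0\in A$ is super efficient in $A+S$ exactly when $\mathrm{cone}(A+S-y_0)$ has finite modulus. This forces $\mathrm{mod}(S)<\infty$, that is, $S$ must be *normal*.

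We also put

$$\kappa(S):=\inf\{\|\phi\| \mid \phi\in Y^*,\ \phi(y)\ge\|y\| \text{ for all } y\in S\}.$$

By separation, $\kappa(S)<\infty$ if and only if $S$ has a bounded base. The infimum is then attained, by weak* compactness.

Call a convex cone $E\subset S^+$ *$M$-cofinal* if for every $\phi\in B^*$ there is $\psi\in E$ with $\psi\ge\phi$ and $\|\psi\|\le M$. Call it *cofinal* if this holds for some $M$. The next lemma is a quantitative form of the duality in [B-Z 2].

**Lemma 2:** *Let $K\supset S$ be a convex cone and $0<M<\infty$. Then $\mathrm{mod}(K)\le M$ if and only if $K^+$ is $M$-cofinal.*

*Proof:* Assume (1) and let $\phi\in B^*$. The function

$$p(v):=\inf\{M\|v+y+k\|-\phi(y)\mid y\in S,\ k\in K\}$$

satisfies $|p(v)|\le M\|v\|$ and is sublinear. Take a linear $\psi\le p$. Then $\|\psi\|\le M$, and $p(-y-k)\le-\phi(y)$ gives $\psi(y+k)\ge\phi(y)$. So $\psi\in K^+$ and $\psi\ge\phi$.

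Conversely, given $y\in S$, choose $\phi\in B^*$ with $\phi(y)=\|y\|$, and $\psi\in K^+$ with $\psi\ge\phi$ and $\|\psi\|\le M$. Then $\|y\|\le\psi(y)\le\psi(y+k)\le M\|y+k\|$ for all $k\in K$. ∎

Now let $X$ be a linear space, and let $Z$ be a normed space ordered by a closed convex pointed cone $P$ with non-empty interior. By a *convex program* we mean a problem

$$\text{(VMP)}\qquad \min{}_S\{f(x)\mid g(x)\le_P0,\ x\in C\}$$

in which $C\subset X$ is convex, $f:C\to Y$ is $S$-convex, $g:C\to Z$ is $P$-convex, and Slater's condition holds:

$$g(\tilde x)\in-\mathrm{int}(P)\quad\text{for some }\tilde x\in C .$$

(The minus sign is missing in the printed statement in [B-Z 1].) Let $F$ be the feasible set. For $z\in-P$, the cone of functionals *active* at $z$ is

$$\Lambda(z):=\{\lambda\in P^+\mid\lambda(z)=0\}.$$

The dimension of a convex set means that of its affine hull.

**Definition 3:** A point $x_0\in F$ is a *super efficient solution* of (VMP) if the convex cone

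$$K:=\mathrm{cone}(f(F)+S-f(x_0))$$

has finite modulus. A *multiplier* at $x_0$ is a continuous linear operator $T:Z\to Y$ with $T(P)\subset S$ and $T[g(x_0)]=0$ for which $x_0$ is a super efficient solution of $\min_S\{f(x)+T[g(x)]\mid x\in C\}$. The last requirement says that the convex cone

$$K_T:=\mathrm{cone}((f+T\circ g)(C)+S-f(x_0))$$

has finite modulus.

With a bounded base, one functional in $K^+$ certifies super efficiency, and $T$ is built from its scalar multiplier. Without one, we need a whole cofinal family of functionals, and a single $T$ must serve all of them. The following lemma makes this possible. Its proof adapts the classical derivation of the Minkowski–Radon bound on the asymmetry of a convex body from Helly's theorem; see [D-G-K 1].

**Lemma 4:** *Let $V$ be a linear space of finite dimension $d$. Let $\Sigma\subset[0,\infty)\times V$ be compact and convex, and contain a point with positive first coordinate. Then there is $\xi_0\in V$ such that $\sigma+d\Sigma$ meets the ray $\mathbb R_+(1,\xi_0)$ for every $\sigma\in\Sigma$.*

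*Proof:* The case $d=0$ is trivial, so let $d\ge1$. Let $\Sigma'$ be the set of points of $\Sigma$ with positive first coordinate. For $\sigma\in\Sigma'$ the set

$$\Sigma_\sigma:=\{\xi/t\mid(t,\xi)\in\sigma+d\Sigma\}\subset V$$

is compact and convex. If $\sigma_0,\dots,\sigma_d\in\Sigma'$, then their sum lies in each $\sigma_i+d\Sigma$, because $\Sigma$ is convex. So any $d+1$ of the sets $\Sigma_\sigma$ have a common point. By Helly's theorem, all of them have a common point $\xi_0$. This proves the assertion for $\sigma\in\Sigma'$. It extends to $\Sigma$, since $\Sigma'$ is dense in the compact set $\Sigma$ and the ray is closed. ∎

We can now prove the multiplier theorem. The case $N=\kappa(S)$ is that of [B-Z 1], and we follow their argument there.

**Theorem 5:** *Let $x_0$ be feasible for a convex program (VMP), and suppose that*

$$N:=\min\{\kappa(S),\ 1+\dim C,\ 1+\dim\Lambda(g(x_0))\}<\infty .$$

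*Fix any $s\in S\setminus\{0\}$. Then $x_0$ is a super efficient solution of (VMP) if and only if there is $\lambda_0\in\Lambda(g(x_0))$ such that*

$$T(z):=\lambda_0(z)\,s$$

*is a multiplier at $x_0$. Moreover, $\lambda_0$ can be chosen so that*

$$\mathrm{mod}(K)\le\mathrm{mod}(K_T)\le N\,\mathrm{mod}(K).$$

*Proof:* Let $T$ be any multiplier. For $x\in F$ we have $-T[g(x)]\in S$, so $K\subset K_T$. This gives the "if" part and the first inequality.

Now assume that $M:=\mathrm{mod}(K)<\infty$, so that $K^+$ is $M$-cofinal. Let $D$ be the weak* closed convex cone of all $(\psi,\lambda)\in S^+\times P^+$ such that

$$\psi[f(x)-f(x_0)]+\lambda[g(x)]\ge0\quad\text{for all }x\in C. \tag{2}$$

Taking $x=x_0$ in (2) shows that $\lambda\in\Lambda(g(x_0))$. If $-P$ contains the ball of radius $r>0$ about $g(\tilde x)$, then taking $x=\tilde x$ shows that

$$r\|\lambda\|\le\|\psi\|\,\|f(\tilde x)-f(x_0)\|. \tag{3}$$

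For $\psi\in K^+$, the convex function $\psi\circ f$ attains its minimum over $F$ at $x_0$. By the scalar multiplier theorem under Slater's condition [Luenberger 1, p. 217], there is $\lambda$ with $(\psi,\lambda)\in D$. Also, for $\lambda_0\in\Lambda(g(x_0))$ and $T=\lambda_0(\cdot)s$,

$$K_T^+=\{\psi\in S^+\mid(\psi,\psi(s)\lambda_0)\in D\}. \tag{4}$$

By Lemma 2, it suffices to find $\lambda_0$ that makes this cone $NM$-cofinal.

Suppose first that $N=\kappa(S)$. Take $\phi_0$ attaining $\kappa(S)$; it dominates every element of $B^*$. Choose $(\psi_0,\lambda)\in D$ with $\psi_0\ge\phi_0$ and $\|\psi_0\|\le NM$. Then $\psi_0(s)>0$, and $\lambda_0:=\lambda/\psi_0(s)$ gives $\psi_0\in K_T^+$. This settles the first case.

In the other two cases write $N=d+1$. We construct a $d$-dimensional space $V$ and a convex cone $\mathcal D\subset D\times V$ with these properties:

(i) for every $(\psi,\lambda)\in D$ there is $\xi$ with $(\psi,\lambda,\xi)\in\mathcal D$;

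(ii) if $(\psi,\lambda,\xi)$ and $(\psi',\lambda',\xi)$ belong to $\mathcal D$, then $(\psi,\lambda')\in D$;

(iii) the set of triples in $\mathcal D$ with $\|\psi\|\le M$ is compact, for the weak* topologies on $Y^*$ and $Z^*$.

If $d=\dim\Lambda(g(x_0))$, let $V$ be the span of $\Lambda(g(x_0))$ and let $\mathcal D$ consist of the triples $(\psi,\lambda,\lambda)$ with $(\psi,\lambda)\in D$. Then (i) and (ii) are clear, and (iii) follows from (3).

If $d=\dim C$, let $V$ be the dual of $\mathrm{span}(C-x_0)$. Let $\mathcal D$ consist of the triples in $D\times V$ such that

$$-\lambda[g(x)]\le\xi(x-x_0)\le\psi[f(x)-f(x_0)]\quad\text{for all }x\in C. \tag{5}$$

Then (ii) is clear. For (i), recall that the subdifferential sum rule holds for proper convex functions on a finite dimensional space whose domains have a common relative interior point [Rockafellar 1, Theorem 23.8]. The functions $\psi\circ f$ and $\lambda\circ g$ both have domain $C$, and their sum is minimized at $x_0$. Hence some $\xi\in\partial(\psi\circ f)(x_0)$ has $-\xi\in\partial(\lambda\circ g)(x_0)$. As $\lambda[g(x_0)]=0$, this is (5). Finally, the set in (iii) is closed. On it $\lambda$ is bounded by (3), and then $\xi$ is bounded by (5). So (iii) holds.

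In either case, the set

$$\Sigma:=\{(\psi(s),\xi)\mid(\psi,\lambda,\xi)\in\mathcal D,\ \|\psi\|\le M\}$$

is compact and convex. It contains a point $\sigma$ with positive first coordinate, since $K^+$ is $M$-cofinal. Take $\xi_0$ from Lemma 4. The set $\sigma+d\Sigma$ contains a positive multiple of $(1,\xi_0)$. As $\mathcal D$ is a convex cone, there is therefore a triple $(\psi_0,\lambda_0,\xi_0)\in\mathcal D$ with $\psi_0(s)=1$. We show that this $\lambda_0$ works.

Given $\phi\in B^*$, choose $(\psi,\lambda,\xi)\in\mathcal D$ with $\psi\ge\phi$ and $\|\psi\|\le M$. Lemma 4 gives $(\psi',\lambda',\xi')\in\mathcal D$ with $\|\psi'\|\le M$ such that, for $\theta:=\psi+d\psi'$,

$$\xi+d\xi'=\theta(s)\xi_0 .$$

The triples $(\theta,\lambda+d\lambda',\xi+d\xi')$ and $\theta(s)(\psi_0,\lambda_0,\xi_0)$ of $\mathcal D$ thus have the same last component. By (ii) and (4), $\theta\in K_T^+$. Since $\theta\ge\phi$ and $\|\theta\|\le(d+1)M$, the proof is complete. ∎

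In particular, the theorem covers every program with finitely many scalar constraints and every semi-infinite program, whatever the ordering cone. We give two examples.

**Example 6:** *A program in $C[0,1]$.*

Let $Y=C[0,1]$ with its usual cone, $C=\mathbb R^2$, $P=\mathbb R_+$ and $x_0=0$. Put

$$f(x)(t)=x_1(2t-1)+x_2,\qquad g(x)=-x_2,\qquad s(t)=t^2 .$$

Then $K^+$ consists of the non-negative measures $\psi$ with $\psi(2t-1)=0$. It is $2$-cofinal, as one sees by adding to $|\phi|$ its reflection in $1/2$. So $x_0$ is super efficient.

Here $K_T^+=\{\psi\in K^+\mid\psi(1-\lambda_0t^2)=0\}$. If $2<\lambda_0<4$, adding a suitable bounded multiple of $\delta_{1/2}$ or of $\delta_0+\delta_1$ shows that this cone is cofinal. For all other $\lambda_0$ it is at most a ray, and is not cofinal. Thus the scalar multipliers $4$ and $2$ of the scalarizations $\delta_{1/2}$ and $\delta_0+\delta_1$ both fail, while every number between them works. ∎

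**Example 7:** *For prescribed $s$, the factor $d+1$ cannot be lowered.*

Let $Y=\mathbb R^{d+1}$ with the maximum norm and the usual cone, and let $s=(1,0,\dots,0)$. Take $C=Z=\mathbb R^d$, $P=\mathbb R^d_+$, $f(x)=(0,x)$, $g(x)=-x$ and $x_0=0$. Then $K=S$ has modulus $1$.

For every $\lambda_0\in P^+$, the cone $K_T^+$ is the ray through $(1,\lambda_0)$. If this ray is $M$-cofinal, its element of $\ell_1$-norm $M$ has all $d+1$ coordinates at least $1$. Hence $\mathrm{mod}(K_T)\ge d+1$. ∎

Theorem 5 carries over to nearly subconvexlike set-valued maps, the class considered in [X-Q 1].

**Corollary 8:** *Let $\Phi:C\rightrightarrows Y$ and $\Gamma:C\rightrightarrows Z$ have non-empty values on an arbitrary set $C$, and let $F:=\{x\in C\mid\Gamma(x)\cap(-P)\neq\emptyset\}$. Let $y_0\in\Phi(x_0)$, $z_0\in\Gamma(x_0)\cap(-P)$ and $s\in S\setminus\{0\}$. Suppose that*

$$\mathcal A:=\mathrm{cl\,cone}\bigcup_{x\in C}(\Phi(x)-y_0+S)\times(\Gamma(x)+P)$$

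*is convex, that $\Gamma(C)$ meets $-\mathrm{int}(P)$, and that $\kappa(S)$ or $\dim\Lambda(z_0)$ is finite. Then $y_0$ is super efficient in $\Phi(F)+S$ if and only if, for some $\lambda_0\in\Lambda(z_0)$, it is super efficient in*

$$\bigcup_{x\in C}\big(\Phi(x)+\lambda_0(\Gamma(x))s\big)+S .$$

*Proof:* The last set contains $\Phi(F)+S$, which gives the "if" part.

For the converse, put $K_0:=\mathrm{cone}(\Phi(F)+S-y_0)$ and pick $(\tilde y,\tilde z)\in\mathcal A$ with $\tilde z\in-\mathrm{int}(P)$. Let $(y,z)\in\mathcal A$ with $z\in-P$. For $\varepsilon>0$, the point $(y,z)+\varepsilon(\tilde y,\tilde z)$ of $\mathcal A$ has its second coordinate in $-\mathrm{int}(P)$. It is therefore a limit of points of the cone defining $\mathcal A$ whose second coordinates lie in $-P$. The first coordinates of such points lie in $K_0$. Letting $\varepsilon\to0$ gives $y\in\mathrm{cl}(K_0)$.

Since $K_0+S\subset K_0$, it follows that $(0,z_0)$ is a super efficient solution of the convex program $\min_S\{y\mid z\le_P0,\ (y,z)\in\mathcal A\}$. Theorem 5 applied to this program gives $\lambda_0$. ∎

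We turn to the converse results. Let $S$ be normal and put $\nu:=\mathrm{mod}(S)$, so that $S^+$ is $\nu$-cofinal. Fix a unit vector $u\in S$ and set

$$E_0:=\{\psi\in S^+\mid\|\psi\|\le2\nu\,\psi(u)\}. \tag{6}$$

This is a weak* closed convex cone whose elements are non-negative on $u+(2\nu)^{-1}B$. Choose $\psi_0\in S^+$ with $\psi_0(u)\ge1$ and $\|\psi_0\|\le\nu$. Then $\psi_0\in E_0$, and $\psi+\nu^{-1}\|\psi\|\psi_0\in E_0$ for every $\psi\in S^+$. Hence $E_0$ is cofinal and $E_0-E_0=S^+-S^+=Y^*$.

Our next theorem shows that the cones with a bounded base are the only normal cones for which the multiplier rule holds without restriction.

**Theorem 9:** *Let $S$ be a normal cone without a bounded base in a normed space $Y$. Then there is a closed convex pointed cone $P\subset Y$ with non-empty interior such that $0$ is a super efficient solution of the convex program*

$$\min{}_S\{x\mid-x\le_P0,\ x\in Y\}, \tag{7}$$

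*and there is no multiplier at $0$, of any rank.*

*Proof:* Suppose that no such $P$ exists. We use this assumption first to construct a sequence of operators, and then apply it to a cone defined by that sequence. Let $\mathcal R$ be the set of bounded operators $R$ on $Y$ with $R^*(S^+)\subset E_0$.

*Step 1. Let $(R_i)$ be a finite or infinite sequence in $\mathcal R$ with $\sum\|R_i\|<1$, and put*

$$E:=\{\psi\in E_0\mid\psi-R_i^*\psi\in E_0\text{ for all }i\}.$$

*Then there is a bounded operator $Q$ on $Y$ such that $Q^*(S^+)\subset E$ and*

$$W:=\{\psi\in S^+\mid Q^*\psi=\psi\}$$

*is cofinal. In particular, $W\subset E$.*

The set $E$ is a weak* closed convex cone. The operator $U:=\sum R_i^*$ on $Y^*$ has norm less than $1$ and maps $S^+$ into $E_0$. For $\lambda\in E_0$, the functional $\psi:=(I-U)^{-1}\lambda=\sum_{k\ge0}U^k\lambda$ lies in $E_0$ and satisfies

$$\psi\ge\lambda,\qquad\psi-R_i^*\psi=\lambda+\sum_{j\ne i}R_j^*\psi\in E_0 .$$

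Thus $E\supset(I-U)^{-1}E_0$. Consequently $E$ is cofinal and spans $Y^*$.

Let $P:=\{y\in Y\mid\psi(y)\ge0\text{ for all }\psi\in E\}$. This cone is closed, convex and pointed. It contains $S$ and $u+(2\nu)^{-1}B$, and $P^+=E$ by the bipolar theorem. In program (7), $u$ is a Slater point and $K=P$. By Lemma 2, $0$ is a super efficient solution.

By our assumption there is a multiplier $Q$. From $Q(P)\subset S$ we get $Q^*(S^+)\subset E$. Moreover $K_Q=(I-Q)Y+S$, so $W=K_Q^+$ is cofinal.

*Step 2. Let $\mathcal H$ be the set of all $H\in\mathcal R$ such that every $\phi\in B^*$ satisfies $\phi\le H^*\theta$ for some $\theta\in S^+\cap B^*$. Then*

$$\inf_{H\in\mathcal H}\mu(Hu)=0\quad\text{for every }\mu\in E_0 .$$

We may assume that $\|\mu\|<1$. Apply Step 1 to the single operator $Rv:=\mu(v)u$, for which $R^*\psi=\psi(u)\mu$. We obtain $Q$ and an $M$-cofinal cone $W$. Put $G:=Q(I-R)$. Then $G^*(S^+)\subset(I-R^*)E\subset E_0$, so $G\in\mathcal R$.

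For $\psi\in W$ we have $\psi=G^*\psi+\psi(u)\mu$, and by induction

$$\psi=(G^*)^n\psi+\psi(u)\sum_{k=0}^{n-1}(G^*)^k\mu .$$

Fix $\chi\in W$ with $\chi(u)=1$. Taking $\psi=\chi$ shows that all the sums $\sum_{k<n}(G^*)^k\mu$ are dominated by $\chi$. Therefore

$$\mu(G^nu)\to0,\qquad\psi\le(G^*)^n\psi+\psi(u)\chi\quad(\psi\in W,\ n\ge1). \tag{8}$$

For $n\ge1$ and a unit vector $y\in S$, define $Hv:=G^nv+\chi(v)y$. Then $H^*\psi=(G^*)^n\psi+\psi(y)\chi$, so $H\in\mathcal R$. Given $\phi\in B^*$, choose $\psi\in W$ with $\psi\ge\phi$ and $\|\psi\|\le M$. Choose also $\psi'\in S^+$ with $\psi'(y)\ge M$ and $\|\psi'\|\le\nu M$. By (8),

$$H^*(\psi+\psi')\ge(G^*)^n\psi+M\chi\ge\psi\ge\phi .$$

Hence $LH\in\mathcal H$, where $L:=(1+\nu)M$ does not depend on $n$ or $y$. Now

$$\mu(LHu)=L\,[\mu(G^nu)+\mu(y)].$$

The first term in the bracket tends to $0$ by (8). The second can be made arbitrarily small, because $\kappa(S)=\infty$. This proves Step 2.

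*Step 3. There is a sequence $(H_i)$ in $\mathcal H$ with $\inf_i\|H_i^*\mu\|=0$ for every $\mu\in S^+$.*

We claim that $0$ lies in the closed convex hull of $\{Hu\mid H\in\mathcal H\}$. Otherwise some $\phi\in Y^*$ satisfies $\phi(Hu)\ge1$ for all $H\in\mathcal H$. Take $\mu\in E_0$ with $\mu\ge\phi$. Since $H^*(\mu-\phi)\in S^+$, we get $\mu(Hu)\ge1$ for all $H\in\mathcal H$, contrary to Step 2.

So $0$ lies in the closed convex hull of $\{H_iu\}$ for some sequence $(H_i)$ in $\mathcal H$. For $\mu\in S^+$ this gives $\inf_i\mu(H_iu)=0$. Since $H_i^*\mu\in E_0$, we have $\|H_i^*\mu\|\le2\nu\,\mu(H_iu)$, and Step 3 follows.

*Step 4. The contradiction.*

Choose $\varepsilon_i>0$ with $\sum\varepsilon_i\|H_i\|<1$, and apply Step 1 to $R_i:=\varepsilon_iH_i$. We obtain a new operator $Q$ and a new cone $W$, which is $M$-cofinal for some $M$ and satisfies

$$\psi\ge\varepsilon_iH_i^*\psi\quad\text{for all }\psi\in W\text{ and all }i. \tag{9}$$

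Take $\mu\in W$ with $\|\mu\|=1$. Then $\mu(u)>0$ by (6). Fix $t>2M/\mu(u)$, and then $i$ with $t\|H_i^*\mu\|\le1$. Since $H_i\in\mathcal H$, there is $\theta\in S^+$ with $\|\theta\|\le2$ and

$$H_i^*\theta\ge\mu+tH_i^*\mu .$$

Choose $\psi\in W$ with $\psi\ge\theta$ and $\|\psi\|\le2M$.

Suppose that $0\le r\le t$ and $\psi\ge r\mu$. Then $\psi-r\mu$ lies in $S^+$ and is fixed by $Q^*$, so it belongs to $W$. By (9),

$$\psi-r\mu\ge\varepsilon_iH_i^*(\psi-r\mu)\ge\varepsilon_i\,[\mu+(t-r)H_i^*\mu]\ge\varepsilon_i\mu .$$

Thus $\psi\ge(r+\varepsilon_i)\mu$. Starting from $r=0$, we reach some $r>t$ in finitely many steps. Then $2M\ge\psi(u)\ge t\mu(u)>2M$, which is impossible. ∎

In Theorem 9 the constraint cone is adapted to $S$. To treat a prescribed constraint cone we need a triangular system of functionals.

**Lemma 10:** *Let $z_0\in-P$ and $e\in\mathrm{int}(P)$, and suppose that $\dim\Lambda(z_0)=\infty$. Then there are $\rho\in\Lambda(z_0)$ with $\rho(e)=1$, and sequences $w_n\in Z^*$, $z_n\in P$ and $\delta_n\to0$ $(n\ge1)$, such that*

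*(a) $|w_n|\le\rho$ on $P$, and $w_n(z_0)=w_n(e)=0$;*

*(b) $\rho(z_n)=1$ and $w_n(z_n)\le-1/4$;*

*(c) $w_n(z_m)=0$ for $1\le m<n$, and $|w_n(z_m)|\le\delta_n$ for $m>n$.*

*Proof:* Choose linearly independent $\lambda_1,\lambda_2,\ldots\in\Lambda(z_0)$ with $\lambda_k(e)=1$. They are bounded in norm, because $e\in\mathrm{int}(P)$. Put $\rho:=\sum2^{-k}\lambda_k$. For $v$ in the span of the $\lambda_k$, let $|v|_\rho$ be the least $c$ with $|v|\le c\rho$ on $P$. This is a norm, since $P-P=Z$.

The span is infinite dimensional. So we can choose inductively $v_n$ in it and $p_n\in P$ with

$$|v_n|_\rho=1,\quad v_n(e)=v_n(p_1)=\dots=v_n(p_{n-1})=0,\quad\rho(p_n)=1,\quad v_n(p_n)\le-\tfrac12 ,$$

changing the sign of $v_n$ if necessary. We have $|v_n(p_m)|\le1$ for all $m,n$. Passing to subsequences of the pairs $(v_n,p_n)$, we may assume that $a_n:=\lim_mv_n(p_m)$ exists for each $n$, that $(a_n)$ converges, and that $|v_n(p_m)-a_n|\le1/n$ for $m>n$. Then

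$$z_n:=p_{2n},\qquad w_n:=\tfrac12(v_{2n}-v_{2n+1}),\qquad\delta_n:=|a_{2n}-a_{2n+1}|+1/n$$

have the required properties. ∎

**Theorem 11:** *Let $X$ be infinite dimensional, and let $z_0\in-P$ satisfy $\dim\Lambda(z_0)=\infty$.*

*(i) For every normal cone $S$ without a bounded base, there is a convex program with a super efficient solution $x_0$ such that $g(x_0)=z_0$ and there is no multiplier of finite rank at $x_0$.*

*(ii) For $Y=c_0$ with its usual cone, there is such a program with no multiplier at $x_0$ at all.*

*Proof:* Use Lemma 10 and let $C:=\mathrm{span}\{e,z_0,z_1,z_2,\dots\}$. This space has countable dimension, so we may identify it with a subspace of $X$. Put $g(x):=z_0-x$ and $x_0:=0$. Then $z_0+e$ is a Slater point.

For each $x\in C$ only finitely many of the numbers $w_n(x)$ are nonzero. For feasible $x$ we have $x-z_0\in P$, and hence

$$|w_n(x)|\le\rho(x)\quad\text{for all }n. \tag{10}$$

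In both parts $f$ will be linear. If $T$ is a multiplier, then $Tz_0=0$, and so

$$W:=K_T^+=\{\psi\in S^+\mid\psi\circ f=\psi\circ T\text{ on }C\}.$$

This cone is then $M$-cofinal for some $M$.

(i) Since $\kappa(S)=\infty$, the origin is in the closed convex hull of the unit vectors of $S$. It is therefore in the closed convex hull of a sequence $(y_n)$ of them, and

$$\inf_n\psi(y_n)=0\quad\text{for all }\psi\in S^+. \tag{11}$$

With $u$ and $\nu$ as in (6), define

$$f(x):=\rho(x)u+\frac1{2\nu}\sum_{n\ge1}2^{-n}w_n(x)y_n .$$

By (10), $f(x)\in\rho(x)[u+(2\nu)^{-1}B]$ for feasible $x$. Thus $E_0\subset K^+$, and $x_0$ is super efficient.

Suppose that $T$ is a multiplier of finite rank. Then the functionals $\psi\circ f$, $\psi\in W$, span a finite dimensional space. For $\psi\in Y^*$ put $J\psi:=(\psi(y_n))_n\in\ell_\infty$. Evaluating successively at $e,z_1,z_2,\dots$ shows that $\psi\circ f=0$ implies $J\psi=0$. Hence $J(W)$ spans a finite dimensional space as well. Let $J\psi_1,\dots,J\psi_q$ be a basis of it, with $\psi_j\in W$.

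The coefficients of $J\psi$ in this basis are bounded in absolute value by some $c>0$, uniformly for $\psi\in W\cap MB^*$. For each $n$, some such $\psi$ has $\psi(y_n)\ge1$. Therefore $c\,(\psi_1+\dots+\psi_q)(y_n)\ge1$ for all $n$, contrary to (11).

(ii) Index the coordinates of $c_0$ and $\ell_1$ by $n\ge0$, and define

$$f(x):=(\rho(x),w_1(x),w_2(x),\dots).$$

By (10), $K^+$ contains the $2$-cofinal cone $\{\psi\ge0\mid\psi_0\ge\sum_{n\ge1}\psi_n\}$. So $x_0$ is super efficient.

Suppose that $T$ is a multiplier, and put $s_m:=Tz_m\in S$. For $\psi\in W\cap MB^*$ we have $\psi(s_m)=\psi[f(z_m)]\le M$. By cofinality, $\|s_m\|\le M$.

For each $m$ choose $\psi^m\in W\cap MB^*$ with $\psi^m_m\ge1$. Along a subsequence, to which we now restrict $m$, the $\psi^m$ converge weak* to some $\psi\in W$. The differences $\eta^m:=\psi^m-\psi$ are bounded in $\ell_1$, tend to $0$ coordinatewise, and satisfy $\eta^m\ge-\psi$. By dominated convergence, their negative parts tend to $0$ in norm. As the $s_m$ are non-negative and bounded,

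$$\liminf_m\eta^m(s_m)\ge0 .$$

On the other hand, $\psi^m,\psi\in W$ gives

$$\eta^m(s_m)=\eta^m[f(z_m)]=\eta^m_0+\sum_{n=1}^{m-1}\eta^m_nw_n(z_m)+\eta^m_mw_m(z_m).$$

The first term tends to $0$. The sum is at most $\sum_n\delta_n|\eta^m_n|$ in absolute value, and this tends to $0$ because $\delta_n\to0$. Finally $\eta_m^m\ge1-\psi_m\to1$ and $w_m(z_m)\le-1/4$. Hence $\limsup_m\eta^m(s_m)\le-1/4$, a contradiction. ∎

Say that *the multiplier rule holds* for a class of convex programs if every super efficient solution of every program in the class has a multiplier.

**Corollary 12:**

*(a) Fix a normal cone $S\subset Y$. The multiplier rule holds for all $X$, $Z$ and $P$ if and only if $S$ has a bounded base.*

*(b) Fix $Z$ and $P$. The multiplier rule holds for all $X$, $Y$ and $S$ if and only if $\dim Z<\infty$.*

*(c) Fix $X$. The multiplier rule holds for all $Y$, $S$, $Z$ and $P$ if and only if $\dim X<\infty$.*

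*(d) Fix $X$, a normal cone $S\subset Y$, the cone $P\subset Z$, and $z_0\in-P$. Every super efficient solution with $g(x_0)=z_0$ of every convex program with these data has a multiplier of finite rank if and only if at least one of $\kappa(S)$, $\dim X$ and $\dim\Lambda(z_0)$ is finite. In that case rank at most one suffices.*

*Proof:* Sufficiency is Theorem 5 in each case. Necessity follows from Theorem 9 in (a) and from Theorem 11(i) in (d). In (b) and (c) use Theorem 11(ii) with $z_0=0$. Indeed, $\Lambda(0)=P^+$ separates the points of $Z$, since $P$ is closed and pointed. So it is infinite dimensional whenever $Z$ is. ∎

We do not classify the individual pairs $(S,P)$ for which multipliers of unrestricted rank always exist.

We end with the counterpart of the saddle point theorem [B-Z 1, Theorem 7]. That theorem uses one functional in the interior of $S^+$, and this interior is empty when $S$ has no bounded base. In its place we use a cofinal family of functionals whose scalar multipliers all lie on one ray. For $\psi\in S^+$, define $L_\psi:C\times P^+\to\mathbb R$ by

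$$L_\psi(x,\lambda):=\psi[f(x)]+\lambda[g(x)].$$

**Theorem 13:** *Under the hypotheses of Theorem 5, $x_0$ is a super efficient solution of (VMP) if and only if there are $\lambda_0\in P^+$ and a cofinal cone $E\subset S^+$ such that, for every $\psi\in E$,*

$$L_\psi(x_0,\lambda)\le L_\psi(x_0,\psi(s)\lambda_0)\le L_\psi(x,\psi(s)\lambda_0)\quad\text{for all }(x,\lambda)\in C\times P^+. \tag{12}$$

*Proof:* Since $x_0$ is feasible, the left inequality in (12) holds for all $\lambda\in P^+$ exactly when $\psi(s)\lambda_0[g(x_0)]=0$. Hence (12) is equivalent to $(\psi,\psi(s)\lambda_0)\in D$, with $D$ defined by (2).

If $x_0$ is super efficient, take $\lambda_0$ from Theorem 5 and $E:=K_T^+$, and use (4). Conversely, $(\psi,\lambda)\in D$ implies $\psi[f(x)-f(x_0)]\ge0$ for all $x\in F$. So $K^+$ contains the cofinal cone $E$, and $x_0$ is super efficient by Lemma 2. ∎
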